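\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mX}{\mathcal{X}_n}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}

\title{Joint normality of regression discontinuity diagnostics\\ with any number of covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The unified diagnostic test for regression discontinuity designs rests on a theorem of Fusejima, Ishihara and Sawada: a fixed number $d$ of balance estimates and a density estimate are jointly asymptotically normal. We extend this theorem, on Euclidean balls, to every $d$. When the bandwidths have a common order $h$ and each covariate has a bounded moment of order $q>4$, we restrict neither the growth of $d$ nor the dependence among covariates. The approximation needs one additional Gaussian coordinate. This coordinate is negligible if and only if the effective number of covariates is $o(nh)$, and it can destroy the orthogonality of the density and balance statistics. Studentization removes it. We further show that the standardized Wald test with residual-based standard errors controls size whenever $\log d=o(nh)$, and we obtain its limiting size. Neither $q>4$ nor $\log d=o(nh)$ can be dropped.
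\end{abstract}

\section{Introduction}

A regression discontinuity (RD) study is judged partly by its diagnostic tests. The researcher checks for jumps at the cutoff in the density of the running variable (McCrary, 2008) and in the conditional means of $d$ pre-treatment covariates (Lee, 2008). Fusejima, Ishihara and Sawada (2022; hereafter FIS) combine these checks into one test. Their main theorem states that the $d+1$ local polynomial estimates are jointly asymptotically normal and that the density estimate is orthogonal to the rest. It justifies their standardized Wald (sWald) test, which compares the sum of squared $t$ statistics with a simulated Gaussian critical value.

However, that theorem fixes $d$, while only of order $nh$ observations lie within a bandwidth $h$ of the cutoff. An error that is negligible in one $t$ statistic need not be negligible in a sum of many. The existing theory does not say how many covariates the approximation tolerates or what replaces it afterwards.

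In this study, we answer both questions. Let $T$ be the standardized vector of balance estimates and $G$ its Gaussian counterpart. We show that the law of $|T|^2$ is approximated by that of $|G|^2+H$, where $H$ is a single additional Gaussian variable. The approximation holds jointly with the density statistic and under local shifts of $T$. With $q>4$ marginal moments and bandwidths of the same order, it requires \emph{no condition on $d$ and none on the joint law of the covariates}. For fixed $d$, four moments suffice, $H$ vanishes, and we recover the theorem of FIS.

The absence of a dimension condition comes from a feature of the RD design. The number of observations near the cutoff is random, and each of them lowers all $d$ variances at once. This common shock keeps the standard deviation of $H$ at order $d/\sqrt{nh}$ for every design. Our proof shows that the expansion errors, and the influence of any single observation, are small relative to the resulting spread.

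The result has three consequences. First, the uncorrected Gaussian law is valid if and only if an effective number of covariates is $o(nh)$. Beyond that point, the balance and density statistics can be asymptotically dependent under the null hypothesis. Second, residual-based studentization cancels $H$ and restores the uncorrected law for $d=o((nh)^{2-4/q})$, a range that is sharp. Third, the sWald test remains valid far outside this range. It controls size whenever $\log d=o(nh)$, and we characterize when it is conservative. With only four bounded moments, in contrast, its size can be near one already at $d\asymp nh$.

This study contributes to the literature on RD diagnostics. The closest work is FIS, which builds on Calonico, Cattaneo and Titiunik (2014) and Cattaneo, Jansson and Ma (2020). Canay and Kamat (2018) and Bugni, Canay and Kim (2026) study permutation tests for continuity of the covariate distribution. We keep the null hypothesis of continuous means, under which variances and correlations may jump.

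We also contribute to Gaussian approximation on balls. For sample means with identity covariance and bounded fourth moments, the approximation on centered balls holds if $d=o(n)$ and can fail otherwise (Xu, Zhang and Wu, 2014; Peng and Schick, 2018; Fang and Koike, 2024). Naumov et al.\ (2026) give bounds in terms of effective dimension, and Zhilova (2026) gives sharp worst-case rates. We give no rates, but our approximation remains valid when the usual one fails. Sums of squared $t$ statistics are studied by Srivastava and Du (2008) and Park and Ayyala (2013) under restrictions on the joint law and the correlation matrix. Su and Zhao (2026) treat studentized means on rectangles.

Several ingredients are borrowed. The split of a squared norm into diagonal and off-diagonal parts is classical (Bai and Saranadasa, 1996), and an extra variance from the diagonal is familiar for sparse chi-square statistics (Morris, 1975). We treat the off-diagonal part by Lindeberg replacement, as do Xu, Zhang and Wu (2014). They, and Wang and Xu (2022), also note that plug-in or bootstrap calibration can be inconsistent in high dimensions. Our comparison of quantiles uses the method of Bakirov (1989) and Sz\'ekely and Bakirov (2003).

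Section \ref{sec:2} reviews the evidence that motivates the problem. Section \ref{sec:3} states the joint normality result and its implications for testing. Section \ref{sec:4} gives counterexamples, and Section \ref{sec:5} concludes. All proofs are in Appendix \ref{sec:a}.

\section{Current evidence on many diagnostic tests}\label{sec:2}

Two findings of FIS indicate that the dimension matters. First, the median study in their survey reports $12$ diagnostic tests, each computed from only a part of the sample.

Second, tests that are all exact under fixed-$d$ theory behave differently as $d$ grows. In their simulation with independent covariates, $n=1000$ and nominal level $0.05$, raising $d$ from $1$ to $25$ moves the size of the Wald test from $0.039$ to $0.517$. The size of the sWald test moves in the opposite direction, from $0.046$ to $0.032$. Fixed-$d$ theory cannot tell whether this conservative drift is peculiar to one design. For residual-based standard errors, Proposition \ref{prop:test} shows that it is general.

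\section{Unified test with any number of covariates}\label{sec:3}

Let $(X_i,Z_{i1},\dots,Z_{id})$, $i=1,\dots,n$, be a random sample, where the running variable $X_i$ has density $f$ and the cutoff is zero. Both $d$ and the distribution may depend on $n$. Write $\mX=(X_1,\dots,X_n)$, $\mu_k(x)=E[Z_{ik}|X_i=x]$ and $\eps_{ik}=Z_{ik}-\mu_k(X_i)$. The null hypothesis is
\[
H_0:\quad f(0+)=f(0-),\qquad \tau_k\equiv\mu_k(0+)-\mu_k(0-)=0\quad(k=1,\dots,d),
\]
where the one-sided limits are assumed to exist. Throughout, $|\cdot|$ is the Euclidean norm of a vector or the Frobenius norm of a matrix.

\subsection{Dimension-free joint normality result}

Fix a polynomial order $l$, a kernel $K$ and nonrandom bandwidths $h_1,\dots,h_d$. Put
\[
r(x)=\bigl(1\{x\ge0\}(1,x,\dots,x^l),\ 1\{x<0\}(1,x,\dots,x^l)\bigr)',\qquad e=r(0+)-r(0-),
\]
and $N_k=nh_k$, $r_{ik}=r(X_i/h_k)$, $K_{ik}=K(X_i/h_k)$. The local polynomial estimator of $\tau_k$ is $\hat\tau_k=e'\hat\beta_k$, where
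\[
\hat\beta_k=\hat\Gamma_k^{-1}\frac1{N_k}\sum_iK_{ik}r_{ik}Z_{ik},\qquad
\hat\Gamma_k=\frac1{N_k}\sum_iK_{ik}r_{ik}r_{ik}'.
\]
A statistic is set to zero if an inverse in its definition does not exist.

\begin{assumption}\label{as:1}
There are constants $q\ge4$, $\kappa_0>0$ and $C_0$ such that, for all $n$, all $k$ and $0<|x|<\kappa_0$,
\[
C_0^{-1}\le f(x)\le C_0,\qquad E[\eps_{ik}^2|X_i=x]\ge C_0^{-1},\qquad E[|\eps_{ik}|^q|X_i=x]\le C_0 .
\]
\end{assumption}

Assumption \ref{as:1} concerns one covariate at a time. The covariates may be discrete, collinear or driven by common factors.

\begin{assumption}\label{as:2}
The kernel is a bounded, even, nonnegative function that vanishes outside $[-1,1]$ and is continuous and positive on $(-1,1)$. The smallest and largest bandwidths satisfy $N\equiv nh_{\min}\to\infty$ and $h_{\max}\to0$.
\end{assumption}

\begin{assumption}\label{as:3}
The density statistic satisfies $T_f=\sum_iv_i+o_P(1)$, where $v_i=v_n(X_i)$, $Ev_1=0$, $nEv_1^2=1$ and $nEv_1^4\to0$.
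\end{assumption}

The proof of Lemma A.3 in FIS gives this representation for the centered, bias-subtracted and standardized local polynomial density statistic of order $p\ge2$. It requires that $f$ be $p+1$ times continuously differentiable on each side, $nh_f^2\to\infty$ and $nh_f^{2p+3}\to0$, where $h_f$ is the density bandwidth.

To describe the approximating law, let
\[
\xi_{ik}=N_k^{-1/2}K_{ik}r_{ik}\eps_{ik},\quad \Gamma_k=E\hat\Gamma_k,\quad \Psi_k=nE[\xi_{1k}\xi_{1k}'],\quad V_k=e'\Gamma_k^{-1}\Psi_k\Gamma_k^{-1}e .
\]
The standardized estimates and their influence functions are
\[
T_k=\frac{\sqrt{N_k}\,(\hat\tau_k-E[\hat\tau_k|\mX])}{V_k^{1/2}},\qquad
u_{ik}=g_k'\xi_{ik},\qquad g_k=V_k^{-1/2}\Gamma_k^{-1}e .
\]
Let $T=(T_k)_{k\le d}$ and $u_i=(u_{ik})_{k\le d}$. The matrix $R=nE[u_1u_1']$ is a correlation matrix and may be singular. Put $\nu=|R|$. We call $d_*=d^2/\nu^2\in[1,d]$ the effective number of covariates.

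The additional coordinate is built from
\begin{equation}\label{eq:z}
z_i=\sum_{k=1}^d\zeta_{ik},\qquad
\zeta_{ik}=u_{ik}^2-\frac{2K_{ik}}{N_k}(g_k'r_{ik})(r_{ik}'\Gamma_k^{-1}\Psi_kg_k)+\frac1n .
\end{equation}
Here $\zeta_{ik}$ has mean zero and is the influence function of the $k$th sandwich variance, relative to $V_k$. Let $(G,H,G_f)\in\R^d\times\R\times\R$ be centered Gaussian with the covariance matrix of $\sum_i(u_i,z_i,v_i)$. Since $E[\eps_{ik}|X_i]=0$, $G\sim N_d(0,R)$ is independent of $G_f\sim N(0,1)$. The variable $H$ can be correlated with both. Put $\sigma^2=\nu^2+\Var(H)$.

Finally, to measure bias, choose a function $P_k$ that is a polynomial of degree at most $l$ on each side of zero and has $P_k(0\pm)=\mu_k(0\pm)$. Let
\[
b_k=\sqrt{N_k}\sup_{0<|x|\le h_k}|\mu_k(x)-P_k(x)|,\qquad b=(b_1,\dots,b_d)'.
\]

\begin{theorem}\label{thm:main}
Suppose that Assumptions \ref{as:1}--\ref{as:3} hold and
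\begin{equation}\label{eq:rate}
\min\{d,\ nh_{\max}\}=o(N^{2-4/q}).
\end{equation}
Then, for every fixed $A>0$,
\begin{equation}\label{eq:main}
\sup_{|a|^2\le A\sigma}\ \sup_{x,y}\Bigl|P\bigl(|T+a|^2\le x,\,T_f\le y\bigr)-P\bigl(|G+a|^2+H\le x,\,G_f\le y\bigr)\Bigr|\to0 .
\end{equation}
If $|b|^2=o(\sigma)$, the same holds with $\tau_k$ in place of $E[\hat\tau_k|\mX]$ in $T_k$. Moreover, for constants $c,C>0$ and all large $n$,
\begin{equation}\label{eq:varH}
\frac{c\,d^2}{nh_{\max}}\le\Var(H)\le\frac{C\,d^2}{nh_{\min}} .
\end{equation}
\end{theorem}

If $q>4$ and $h_{\max}/h_{\min}$ is bounded, or merely $o(N^{1-4/q})$, then \eqref{eq:rate} holds \emph{for every sequence $d$}. If $d=o(N)$, it holds for $q=4$ and arbitrary bandwidth ratios. The next result determines, for each sequence of designs, whether the correction is needed.

\begin{corollary}\label{cor:iff}
Under the conditions of Theorem \ref{thm:main}, \eqref{eq:main} holds with $H$ deleted if and only if $\Var(H)=o(\nu^2)$. When $h_{\max}/h_{\min}$ is bounded, this is equivalent to $d_*=o(N)$.
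\end{corollary}

\begin{remark}[The fixed-dimensional theorem]
Theorem \ref{thm:main} contains Theorem 3.1 of FIS. Under their conditions, Assumptions \ref{as:1}--\ref{as:3} hold with $q=4$, $d$ is fixed, and $H=o_P(1)$. Their centering changes $T_k$ by $O_P((nh_k^{2l+5})^{1/2})=o_P(1)$. By \eqref{eq:main}, $(T,T_f)$ is tight, and $E[\exp(-|T+a|^2)1\{T_f\le y\}]$ has the same limit as its Gaussian counterpart for all $a$ and $y$. These expectations identify the limit law, because the Fourier transform of the Gaussian kernel has no zeros.
\end{remark}

\begin{remark}[Smoothing bias]\label{rem:bias}
If the one-sided derivatives of order $l+1$ of the $\mu_k$ are uniformly bounded, we may take $b_k^2\le Cnh_k^{2l+3}$. Then $|b|^2=o(\sigma)$ follows from
$nh_{\max}^{2l+3}\min\{d,nh_{\max}\}^{1/2}\to0$.
For the local quadratic estimator, bandwidths of order $n^{-1/5}$ meet this condition when $d=o(N)$. Bandwidths of smaller order meet it for every $d$.
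\end{remark}

\subsection{Studentization and the sWald test}

We use residual-based standard errors. Let $\hat\eps_{ik}=Z_{ik}-r_{ik}'\hat\beta_k$, $w_{ik}=N_k^{-1/2}K_{ik}e'\hat\Gamma_k^{-1}r_{ik}$ and
\[
\hat V_k=\sum_iw_{ik}^2\hat\eps_{ik}^2,\qquad
\hat u_{ik}=\frac{w_{ik}\hat\eps_{ik}}{\hat V_k^{1/2}},\qquad
\hat R=\sum_i\hat u_i\hat u_i',\qquad
\tilde T_k=\Bigl(\frac{V_k}{\hat V_k}\Bigr)^{1/2}T_k .
\]

\begin{assumption}\label{as:4}
$\log d=o(N)$ and $\max_kb_k=O(1)$.
\end{assumption}

The first condition serves only to keep all $d$ standard errors away from zero.

\begin{theorem}\label{thm:stud}
Suppose that Assumptions \ref{as:1}--\ref{as:4} hold and $d_*=o(N^{2-4/q})$. Then, for every fixed $A>0$,
\[
\sup_{|a|^2\le A\nu}\ \sup_{x,y}\Bigl|P\bigl(|\tilde T+a|^2\le x,\,T_f\le y\bigr)-P\bigl(|G+a|^2\le x\bigr)P(G_f\le y)\Bigr|\to0 .
\]
\end{theorem}

For $q>4$, estimated variances thus give the uncorrected Gaussian law, including orthogonality, on a strictly larger range than the true variances do.

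We now turn to testing. Let $\hat T_k=\sqrt{N_k}\hat\tau_k/\hat V_k^{1/2}$, and let $\hat T_f$ be a density $t$ statistic that satisfies Assumption \ref{as:3} under $H_0$. The sWald test rejects when
\[
\hat\chi^2\equiv|\hat T|^2+\hat T_f^2>\hat c(\alpha),
\]
where $\hat c(\alpha)$ is the $(1-\alpha)$-quantile of $|N_{d+1}(0,\diag(\hat R,1))|^2$ given the data. Define
\[
\rho^2=nE|u_1|^4,\qquad \theta_k=\sqrt{N_k}\,\tau_k/V_k^{1/2}.
\]
We show in the appendix that $\rho^2$ obeys the same bounds \eqref{eq:varH} as $\Var(H)$. Let $c_n(\alpha)$ be the $(1-\alpha)$-quantile of $|G|^2+G_f^2+\sqrt2\rho\,\eta$, where $\eta$ is an independent standard normal variable.

\begin{proposition}\label{prop:test}
Suppose that Assumptions \ref{as:1}, \ref{as:2} and \ref{as:4} and condition \eqref{eq:rate} hold, $|b|^2=o(\nu+\rho)$, and $0<\alpha\le0.3$.
\begin{enumerate}
\item[(a)] Under $H_0$,
\[
P\bigl(\hat\chi^2>\hat c(\alpha)\bigr)=P\bigl(|G|^2+G_f^2>c_n(\alpha)\bigr)+o(1)\le\alpha+o(1).
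\]
The rejection probability tends to $\alpha$ if and only if $\rho=o(\nu)$. When $h_{\max}/h_{\min}$ is bounded, this is equivalent to $d_*=o(N)$.
\item[(b)] If $|\theta|^2/(\nu+\rho)\to\infty$, the rejection probability tends to one.
\end{enumerate}
\end{proposition}

Proposition \ref{prop:test} does not require $\hat R$ to be consistent. Its estimation error acts as independent Gaussian noise in the reference distribution, and this noise can only raise the critical value. The rate in Remark \ref{rem:bias} is again sufficient for the bias conditions.

\section{Analytical evidence on sharpness}\label{sec:4}

In this section, $X_i$ is uniform on $[-1,1]$, all balance estimates use a common bandwidth $h$, and Assumption \ref{as:2} holds. The $\eta_{ik}$ are independent standard normal variables, independent of $\mX$. We first show that the orthogonality in FIS does not survive $d\asymp N$, even for conditionally independent Gaussian covariates.

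\begin{proposition}\label{prop:orth}
Let $K=1_{[-1,1]}$ and $Z_{ik}=(1+1\{X_i\ge0\})^{1/2}\eta_{ik}$, so that $H_0$ holds. Let $T_f$ be the standardized density statistic of FIS with $h_f=n^{-1/5}$, and let $h=\kappa h_f$ for a sufficiently small constant $\kappa>0$. If $\liminf d/N>0$, the two coordinates of every subsequential limit law of $((|T|^2-d)/\sigma,\,T_f)$ have nonzero covariance.
\end{proposition}

Next, we show that the moment and growth conditions cannot be relaxed.

\begin{proposition}\label{prop:sharp}
Fix $\epsilon\in(0,1/2)$ and $\alpha\in(0,1)$. In each case below there is a sequence of distributions that satisfies Assumption \ref{as:1}, has $\mu_k\equiv0$ for all $k$, and has the stated property for all large $n$.
\begin{enumerate}
\item[(a)] Let $q=4$ and $\liminf d/N>0$. The Kolmogorov distance between $|T|^2$ and $|G|^2+H$ is at least $1/2-\epsilon$. If also $\log d=o(N)$, the sWald test rejects with probability at least $1-\epsilon$.
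\item[(b)] Let $q\ge4$, $\liminf d/N^{2-4/q}>0$ and $\log d=o(N)$. The Kolmogorov distance between $|\tilde T|^2$ and $|G|^2$ is at least $1/2-\epsilon$.
\item[(c)] Let $q\ge4$ and $\liminf(\log d)/N>0$. The sWald test rejects with probability at least $1-\epsilon$.
\end{enumerate}
\end{proposition}

Hence, apart from bias, the exact range in which the sWald test controls size under Assumption \ref{as:1} is $d=o(nh)$ for $q=4$ and $\log d=o(nh)$ for every $q>4$.

\section{Conclusion}\label{sec:5}

With slightly more than four moments, the joint normality of RD diagnostics extends on balls to any number of covariates, once one Gaussian coordinate is added. The sWald test remains valid with nearly exponentially many covariates. It becomes conservative when their effective number is comparable to the number of observations near the cutoff.

Several questions remain. Our bandwidths for the balance estimates are nonrandom, as in the theorem of FIS. Our testing results use residual-based standard errors and do not cover the nearest-neighbor version that FIS implement. We also do not treat their Max test, whose acceptance region is a rectangle.

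\appendix
\section{Formal results}\label{sec:a}

\subsection{Setup and notation}

Assumptions \ref{as:1} and \ref{as:2} are maintained. Constants $c,C>0$, and those implicit in $O(\cdot)$, do not depend on $n$, $d$ or $k$. We write $\|\cdot\|_t$ for the $L^t$ norm and $\|\cdot\|_{op}$ for the operator norm. Put
\[
\gamma=1-2/q\in[1/2,1),\qquad \Delta=dN^{-\gamma},\qquad S=\sum_iu_i,\qquad Q=\sum_{i\ne j}u_i'u_j .
\]
Note that $EQ^2\le2\nu^2$ and $\Var(a'S)\le\nu|a|^2$.

By a change of variables, the eigenvalues of $\Gamma_k$ and $\Psi_k$ lie in $[c,C]$, and so does $V_k$. All statistics are invariant to rescaling a covariate, so in the general proofs we take $V_k=1$. Define
\[
\Xi_k=\sum_i\xi_{ik},\qquad \tilde\Psi_k=\sum_i\xi_{ik}\xi_{ik}',\qquad U_k=\Xi_k\Xi_k'-\tilde\Psi_k,\qquad \hat g_k=\hat\Gamma_k^{-1}e,
\]
\[
D_k=-\Gamma_k^{-1}(\hat\Gamma_k-\Gamma_k)g_k=\sum_i\phi_{ik},\qquad
\phi_{ik}=\frac{g_k}{n}-\frac{K_{ik}}{N_k}\Gamma_k^{-1}r_{ik}r_{ik}'g_k,
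\]
\[
Y_k=g_k'(\tilde\Psi_k-\Psi_k)g_k+2D_k'\Psi_kg_k=\sum_i\zeta_{ik}.
\]
Then $T_k=\hat g_k'\Xi_k$, $S_k=g_k'\Xi_k$ and $Q=\sum_kg_k'U_kg_k$.

Since $P(|X_1|\le h_k)\le Ch_k$, for $2\le t\le q$ we have
\begin{equation}\label{eq:mom}
nE\bigl[|\xi_{1k}|^t+|u_{1k}|^t+|\phi_{1k}|^{t/2}+|\zeta_{1k}|^{t/2}\bigr]\le CN^{1-t/2}.
\end{equation}
Minkowski's inequality in $L^{t/2}$, with $t=q$ and $t=4$, gives
\begin{equation}\label{eq:mink}
nE\bigl[|u_1|^q+|z_1|^{q/2}\bigr]\le C\Delta^{q/2},\qquad \rho^2+\Var(H)\le Cd^2/N .
\end{equation}

For the bias, let $m_k=\sqrt{N_k}(\mu_k-P_k)$ and $M_k=N_k^{-1}\sum_iK_{ik}r_{ik}m_k(X_i)$. The estimator reproduces $P_k$ exactly, so
\begin{equation}\label{eq:bias}
\sqrt{N_k}(E[\hat\tau_k|\mX]-\tau_k)=\hat g_k'M_k .
\end{equation}
Statements that impose no condition on $b$ do not involve $\mu_k$; for them we set $m_k=0$ and $b_k=0$. We use the convention $0/0=0$.

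Let $\mathcal F_k$ consist of the entries of $Kr$, $K^2\,r\otimes r\otimes r$ and $K^2(r\otimes r)\,m_k(x)/b_k$, with $K$ and $r$ evaluated at $x/h_k$. This is a family of boundedly many bounded functions supported on $[-h_k,h_k]$. Define
\[
\Omega_k=1+|\tilde\Psi_k|^{1/2}+\sum_{\psi\in\mathcal F_k}\Bigl|N_k^{-1/2}\sum_i\psi(X_i)\eps_{ik}\Bigr|,
\]
\[
\delta_k=|\hat\Gamma_k-\Gamma_k|+|\tilde\Psi_k-\Psi_k|+\frac{|M_k-EM_k|}{b_k}+\frac{\Omega_k}{\sqrt{N_k}},
\]
and put $\bar\delta_k=\min\{\delta_k,1\}$ and $\omega_k=\Omega_k^2\delta_k\bar\delta_k+\delta_k^2$. Rosenthal's inequality gives $\|\Omega_k\|_q\le C$, and a variance calculation gives $E\delta_k^2\le C/N$. As $1\le2\gamma\le2$, we have $\delta_k\bar\delta_k\le\delta_k^{2\gamma}$. H\"older's inequality yields
$E[\Omega_k^2\delta_k\bar\delta_k]\le\|\Omega_k\|_q^2(E\delta_k^2)^\gamma\le CN^{-\gamma}$. Therefore
\begin{equation}\label{eq:rem}
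\sum_k\omega_k=O_P(\Delta).
\end{equation}

We use the following consequence of Carbery and Wright (2001). If $W$ is a nonconstant polynomial of degree at most two in a Gaussian vector, then, with an absolute constant $C$,
\begin{equation}\label{eq:cw}
\sup_xP(|W-x|\le t)\le C\,t^{1/2}\Var(W)^{-1/4}.
\end{equation}
Such a polynomial also satisfies $E(W-EW)^4\le C\Var(W)^2$.

\subsection{Preliminary lemmas}

The first lemma controls all denominators at once.

\begin{lemma}\label{lem:event}
With probability approaching one, the following hold for all $k$.
\begin{enumerate}
\item[(a)] $\lambda_{\min}(\hat\Gamma_k)\ge c$ and $\#\{i:|X_i|\le h_k\}\le CN_k$.
\item[(b)] $\hat V_k\ge c$, provided that $\log d=o(N)$.
\end{enumerate}
\end{lemma}

The next lemma is the main step. Bounding the linearization errors coordinate by coordinate would give a total of order $d/\sqrt N$, which is as large as $H$. We obtain a smaller order by using the degeneracy of the leading error terms.

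\begin{lemma}\label{lem:exp}
Let $s>0$ and $a\in\R^d$ be nonrandom sequences with $\nu=O(s)$ and $\Delta=o(s)$. Put $L(a)=d+Q+2a'S+|a|^2$.
\begin{enumerate}
\item[(a)] $|T+a|^2=L(a)+\sum_iz_i+o_P(s+|a|^2)$. If $|b|^2=o(s)$, this also holds when $T_k$ is centered at $\tau_k$.
\item[(b)] Under Assumption \ref{as:4}, $|\tilde T+a|^2=L(a)+o_P(s+|a|^2)$. If in addition $|b|^2=o(s)$, then $|\hat T|^2=L(\theta)+o_P(s+|\theta|^2)$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:inv}
For each $n$, let $(y_i,x_i)\in\R^d\times\R$, $i\le n$, be i.i.d.\ and centered, and put $\Lambda=nE[y_1y_1']$. Suppose that $|\Lambda|+nEx_1^2=O(1)$ and, for every $\epsilon>0$,
\begin{equation}\label{eq:lind}
nE\bigl[(|y_1|^2+x_1^2)1\{|y_1|^2+x_1^2>\epsilon\}\bigr]\to0 .
\end{equation}
Let $(G_y,G_x)$ be centered Gaussian with the covariance matrix of $\sum_i(y_i,x_i)$. Then, for every $t\in\R$,
\[
E\exp\Bigl\{\ii t\sum_{i\ne j}y_i'y_j+\ii\sum_ix_i\Bigr\}-E\exp\bigl\{\ii t(|G_y|^2-\tr\Lambda)+\ii G_x\bigr\}\to0 .
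\]
\end{lemma}

\begin{lemma}\label{lem:R}
Let $s^2=\nu^2+\rho^2$. If Assumption \ref{as:4} holds and $\Delta=o(s)$, then $\|\hat R-R\|_{op}=o_P(s)$ and $|\hat R|^2=s^2+o_P(s^2)$.
\end{lemma}

\subsection{Proof of the results}

\begin{proof}[Proof of Lemma \ref{lem:event}]
(a) For each $t_j=2^jh_{\min}\le h_{\max}$, $j\ge0$, consider
\[
A_j=\frac1{nt_j}\sum_i1\{|X_i|\le t_j/2\}\,r(X_i/t_j)r(X_i/t_j)',\qquad
n_j=\frac{\#\{i:|X_i|\le2t_j\}}{nt_j}.
\]
We have $\lambda_{\min}(EA_j)\ge c$ and $En_j\le C$, and all entries have variance at most $C/(nt_j)$. Since $\sum_j(nt_j)^{-1}\le2/N$, Chebyshev's inequality gives $\lambda_{\min}(A_j)\ge c/2$ and $n_j\le2C$ for all $j$, with probability approaching one. Let $t_j\le h_k<2t_j$. Then $K_{ik}\ge c$ whenever $|X_i|\le t_j/2$. Also, $r(x/h_k)$ is $r(x/t_j)$ multiplied by a diagonal matrix with entries in $[2^{-l},1]$. This proves (a), whatever the number of bandwidths.

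(b) Fix $k$. The matrix $\Gamma_k$ is block diagonal, so $g_k'r(0)=r(0)'\Gamma_k^{-1}r(0)\ge c$. Hence $K(t)g_k'r(t)\ge c$ on some interval $[0,c_0]$ that does not depend on $k$ or $n$. Let $I_k=\{i:0<X_i\le c_0h_k\}$. Apply Bernstein's inequality to $\hat\Gamma_k$ and $\#I_k$. Outside an $\mX$-measurable event of probability at most $C\exp(-cN)$, we obtain $\#I_k\ge cN_k$ and $w_{ik}^2\ge c/N_k$ for all $i\in I_k$.

Condition on such an $\mX$, and form as many disjoint blocks of $l+2$ indices in $I_k$ as possible. For each block $B$, choose a unit vector $(p_i)_{i\in B}$ with $\sum_Bp_iX_i^j=0$ for $0\le j\le l$. Then
\[
\sum_B\hat\eps_{ik}^2\ge\Bigl(\sum_Bp_i\hat\eps_{ik}\Bigr)^2=\Bigl(\sum_Bp_iZ_{ik}\Bigr)^2=(J_B+j_B)^2,
\]
where $J_B=\sum_Bp_i\eps_{ik}$ and $j_B$ is conditionally constant. Conditionally, the $J_B$ are independent and centered, with $EJ_B^2\ge c$ and $EJ_B^4\le C$. Thus $E(J_B+j_B)^4\le C\{E(J_B+j_B)^2\}^2$, and the Paley--Zygmund inequality gives $P((J_B+j_B)^2\ge c)\ge c$. By Hoeffding's inequality, a fixed fraction of the blocks satisfy this bound, except with probability $\exp(-cN)$. Hence $P(\hat V_k<c)\le C\exp(-cN)$, and a union bound finishes the proof.
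\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:exp}]
All pathwise bounds are stated on the event of Lemma \ref{lem:event}. Part (b) of that lemma is used only for studentized statistics. We drop the index $k$ where possible.

\emph{Step 1: expansion of $T_k^2$.} Both $\hat\Gamma^{-1}$ and $\Gamma^{-1}$ are bounded, so $|\hat\Gamma^{-1}-\Gamma^{-1}|\le C\bar\delta$. Since $\hat g-g-D=(\Gamma^{-1}-\hat\Gamma^{-1})(\hat\Gamma-\Gamma)g$,
\begin{equation}\label{eq:g}
|\hat g-g|\le C\bar\delta,\qquad \hat g\hat g'=gg'+Dg'+gD'+O(\delta\bar\delta).
\end{equation}
Consequently,
\[
\tilde V\equiv\hat g'\tilde\Psi\hat g=\hat g'\Psi\hat g+\hat g'(\tilde\Psi-\Psi)\hat g=1+Y+O(\delta\bar\delta).
\]
We have $T_k^2=\hat g'U\hat g+\tilde V$ and $|U|\le C\Omega^2$, so
\begin{equation}\label{eq:T2}
T_k^2=1+g'Ug+Y+2D'Ug+O(\omega_k).
\end{equation}

\emph{Step 2: expansion of $\tilde T_k^2$.} Let Assumption \ref{as:4} hold. For $|X_i|\le h_k$,
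\[
\hat\eps_{ik}-\eps_{ik}=N_k^{-1/2}\{m_k(X_i)-r_{ik}'\pi_k\},\qquad \pi_k=\hat\Gamma^{-1}(\Xi+M),\quad|\pi_k|\le C\Omega .
\]
As $\sum_iw_{ik}^2\le C$,
\begin{equation}\label{eq:res}
\sum_iw_{ik}^2(\hat\eps_{ik}-\eps_{ik})^2\le C\Omega^2/N_k .
\end{equation}
The cross term is
\[
\sum_iw_{ik}^2\eps_{ik}(\hat\eps_{ik}-\eps_{ik})
=N_k^{-3/2}\sum_iK_{ik}^2(\hat g'r_{ik})^2\{m_k(X_i)-r_{ik}'\pi_k\}\eps_{ik}.
\]
This is $N_k^{-1}$ times a linear combination, with coefficients $O(\Omega)$, of the sums that define $\Omega$. Since $\tilde V=\sum_iw_{ik}^2\eps_{ik}^2$, we get $|\hat V-\tilde V|\le C\Omega^2/N_k\le C\delta^2$, and so $\hat V=1+Y+O(\delta^2)$. Using $\hat V\ge c$ and $|Y|\le C\delta$, and treating $\delta\le1$ and $\delta>1$ separately, we obtain
\begin{equation}\label{eq:V}
|\hat V^{-1}-1|+|\hat V^{-1/2}-1|\le C\bar\delta,\qquad \hat V^{-1}=1-Y+O(\delta\bar\delta).
\end{equation}
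Now $\tilde T_k^2-1=(\hat g'U\hat g+\tilde V-\hat V)/\hat V$. By \eqref{eq:g} and \eqref{eq:V},
\begin{equation}\label{eq:Tt2}
\tilde T_k^2=1+g'Ug+2D'Ug-Y\,g'Ug+O(\omega_k).
\end{equation}

\emph{Step 3: the cubic terms.} We claim that
\begin{equation}\label{eq:cubic}
\Bigl|\sum_kD_k'U_kg_k\Bigr|+\Bigl|\sum_kY_k\,g_k'U_kg_k\Bigr|=O_P(\sqrt{\nu\Delta}+\Delta).
\end{equation}
Each sum consists of boundedly many terms of the form $\sum_k\sum_mx_{mk}\sum_{i\ne j}y_{ik}u_{jk}$. In the first, $x$ and $y$ are coordinates of $\phi$ and $\xi$. In the second, $(x,y)=(\zeta,u)$. For each $k$,
\begin{equation}\label{eq:split}
\begin{split}
\sum_mx_m\sum_{i\ne j}y_iu_j={}&\sum_{m,i,j\text{ distinct}}x_my_iu_j
+\Bigl(\sum_ix_iy_i\Bigr)\sum_ju_j\\
&+\Bigl(\sum_jx_ju_j\Bigr)\sum_iy_i-2\sum_ix_iy_iu_i .
\end{split}
\end{equation}
The first term, summed over $k$, is a completely degenerate U-statistic. By \eqref{eq:mom} and the Cauchy--Schwarz inequality, its second moment is at most
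\[
6\sum_{k,k'}nE[x_{1k}x_{1k'}]\;nE[y_{1k}y_{1k'}]\;R_{kk'}\le\frac CN\sum_{k,k'}|R_{kk'}|\le\frac{Cd\nu}{N}\le C\nu\Delta .
\]
The last term of \eqref{eq:split} has $L^1$ norm at most $C/N$, by \eqref{eq:mom} with $t=4$ and H\"older's inequality.

For the middle terms, let $p=\min\{2,q/3\}\ge4/3$. H\"older's inequality and \eqref{eq:mom} with $t=3p$ give $nE|x_1y_1|^p\le CN^{1-3p/2}$. By the von Bahr--Esseen inequality,
\[
\Bigl\|\sum_i(x_iy_i-E[x_iy_i])\Bigr\|_p\le CN^{1/p-3/2}\le CN^{-\gamma},
\]
and the same holds for $x_iu_i$. The sums $\sum_ju_j$ and $\sum_iy_i$ are bounded in $L^4$, and the exponent conjugate to $p$ is at most $4$. We may therefore replace the two bracketed sums in \eqref{eq:split} by their means, at a total cost of $O_P(\Delta)$.

For $(x,y)$ taken from $(\phi,\xi)$, both means are zero, because $\phi_{ik}$ is a function of $X_i$ and $E[\eps_{ik}|X_i]=0$. For $(x,y)=(\zeta,u)$, what remains is $2\varkappa'S$, where $\varkappa_k=nE[\zeta_{1k}u_{1k}]=O(N^{-1/2})$. Its variance is at most $4\nu|\varkappa|^2\le C\nu\Delta$. This proves \eqref{eq:cubic}.

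Summing \eqref{eq:T2} and \eqref{eq:Tt2} over $k$ and using \eqref{eq:rem} gives
\[
|T|^2=d+Q+\sum_iz_i+o_P(s),\qquad |\tilde T|^2=d+Q+o_P(s).
\]

\emph{Step 4: shifts and bias.} Let $T^\circ$ be $T$ or $\tilde T$. By \eqref{eq:g} and \eqref{eq:V}, $|T^\circ_k|\le C\Omega_k$ and $|T^\circ_k-S_k|\le C\Omega_k\bar\delta_k$. By \eqref{eq:bias}, every statistic in the lemma has the form $|T^\circ+\hat a|^2$, where $\hat a_k$ is
\[
a_k,\qquad a_k+\hat g_k'M_k,\qquad\text{or}\qquad (a_k+\hat g_k'M_k)\hat V_k^{-1/2}\ \text{ with }a=\theta .
\]
In the first case, put $\bar a=a$ and read $b$ as zero below. Otherwise put $\bar a_k=a_k+g_k'EM_k$. Since $|M_k|+|EM_k|\le Cb_k$,
\[
|\bar a_k-a_k|\le Cb_k,\qquad|\hat a_k-\bar a_k|\le C(|a_k|+b_k)\bar\delta_k .
\]
The difference $|T^\circ+\hat a|^2-|T^\circ|^2-2a'S-|a|^2$ equals
\[
2(\hat a-\bar a)'T^\circ+2\bar a'(T^\circ-S)+2(\bar a-a)'S+(|\hat a|^2-|a|^2).
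\]
The first two terms are bounded by $C\sum_k(|a_k|+b_k)\Omega_k\bar\delta_k$, which is $O_P((|a|+|b|)\sqrt\Delta)$ by \eqref{eq:rem}. The third is $O_P(|b|\sqrt\nu)$. For the fourth, $|\hat a-a|\le C|b|+O_P(|a|N^{-1/2})$. All four terms are $o_P(s+|a|^2)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:inv}]
Write $F(y,x)=t\sum_{i\ne j}y_i'y_j+\sum_ix_i$. Choose $\epsilon=\epsilon_n\to0$ slowly enough that \eqref{eq:lind} still holds. Let $(\bar y_i,\bar x_i)$ be $(y_i,x_i)1\{|y_i|^2+x_i^2\le\epsilon\}$ minus its mean. Then $|\bar y_i|^2+\bar x_i^2\le4\epsilon$ and $\bar\Lambda\equiv nE[\bar y_1\bar y_1']\preceq\Lambda$. We have
\[
F(y,x)-F(\bar y,\bar x)=t\sum_{i\ne j}(y_i-\bar y_i)'(y_j+\bar y_j)+\sum_i(x_i-\bar x_i).
\]
Since $n\Var(y_1+\bar y_1)\preceq4\Lambda$, the second moment of this difference is at most
\[
C\|\Lambda\|_{op}\,nE|y_1-\bar y_1|^2+CnE(x_1-\bar x_1)^2\to0 .
\]
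Let $(y_i^*,x_i^*,\bar y_i^*,\bar x_i^*)$ be an independent i.i.d.\ centered Gaussian array with the covariance of $(y_i,x_i,\bar y_i,\bar x_i)$. The same bound applies to it. It remains to compare $F(\bar y,\bar x)$ with $F(\bar y^*,\bar x^*)$.

Replace the observations one at a time. At step $i$, the argument equals a term free of observation $i$ plus
\[
A_i=2t\,\bar y_i'W_i+\bar x_i,\qquad W_i=\sum_{j<i}\bar y_j^*+\sum_{j>i}\bar y_j .
\]
Given the other observations, $A_i$ and its Gaussian replacement have the same first two moments. By Jensen's inequality, the third absolute moment of the replacement is at most twice that of $A_i$. Taylor's theorem therefore bounds the total change in $E\exp(\ii F)$ by $\sum_iE|A_i|^3$. For fixed $y$ with $|y|^2\le4\epsilon$, Rosenthal's inequality gives
\[
E|y'W_i|^3\le C(y'\bar\Lambda y)^{3/2}+CnE|y'\bar y_1|^3\le C(\sqrt\epsilon+\epsilon)\,y'\bar\Lambda y .
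\]
Because $nE[\bar y_1'\bar\Lambda\bar y_1]=|\bar\Lambda|^2=O(1)$ and $nE|\bar x_1|^3\le C\sqrt\epsilon$, we get $\sum_iE|A_i|^3=O(\sqrt\epsilon)$.

Finally, $\sum_{i\ne j}y_i^{*\prime}y_j^*=|\sum_iy_i^*|^2-\sum_i|y_i^*|^2$. The last sum has mean $\tr\Lambda$ and variance $2|\Lambda|^2/n\to0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:R}]
Let $\bar u_i=u_i1\{|u_i|^2\le\Delta\}$, $\tilde R=\sum_i\bar u_i\bar u_i'$ and $\bar R=E\tilde R\preceq R$. By \eqref{eq:mink},
\begin{equation}\label{eq:trunc}
|R-\bar R|\le\tr(R-\bar R)=nE|u_1-\bar u_1|^2\le C\Delta,\qquad 0\le\rho^2-nE|\bar u_1|^4\le C\Delta^2 .
\end{equation}
The centered matrices $B_i=\bar u_i\bar u_i'-\bar R/n$ satisfy $\|B_i\|_{op}\le\Delta$, $nE\tr B_1^2\le\rho^2$ and $0\preceq nEB_1^2\preceq\Delta R$. Since $\tr(B_1B_2B_1B_2)\le\tr(B_1^2B_2^2)$,
\[
E\|\tilde R-\bar R\|_{op}^4\le E\tr\Bigl(\sum_iB_i\Bigr)^4\le nE\tr B_1^4+3|nEB_1^2|^2\le3\Delta^2s^2=o(s^4).
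\]

Next, $|\tilde R|^2=\sum_i|\bar u_i|^4+\sum_{i\ne j}(\bar u_i'\bar u_j)^2$. By \eqref{eq:trunc}, its mean is $s^2+o(s^2)$. The first sum has variance at most $\Delta^2\rho^2$. By Hoeffding's variance formula, the second has variance at most
\[
4nE(\bar u_1'\bar R\bar u_1)^2+2n^2E(\bar u_1'\bar u_2)^4\le4\Delta\nu^3+2\Delta^2\nu^2=o(s^4).
\]
Both conclusions therefore hold for $\tilde R$.

To pass to $\hat R$, write
\[
\hat u_{ik}-u_{ik}=(\hat V_k^{-1/2}\hat g_k-g_k)'\xi_{ik}+\hat V_k^{-1/2}w_{ik}(\hat\eps_{ik}-\eps_{ik}).
\]
By \eqref{eq:g}, \eqref{eq:res} and \eqref{eq:V}, $\sum_i(\hat u_{ik}-u_{ik})^2\le C\omega_k$. With \eqref{eq:rem} and \eqref{eq:trunc}, this gives $J\equiv\sum_i|\hat u_i-\bar u_i|^2=O_P(\Delta)$. Both $\hat R$ and $\tilde R$ are Gram matrices, so
$|\hat R-\tilde R|\le2(\|\tilde R\|_{op}J)^{1/2}+J=o_P(s)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
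The upper bound in \eqref{eq:varH} is \eqref{eq:mink}. For the lower bound, let $I=1\{|X_1|\le h_{\max}\}$ and $p_n=EI\le Ch_{\max}\to0$. When $I=0$, \eqref{eq:z} gives $z_1=d/n$. Since $Ez_1=0$, it follows that $E[z_1I]=-(1-p_n)d/n$. Also $E[|u_1|^2I]=d/n$. The Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:lower}
\Var(H)=nEz_1^2\ge\frac{(1-p_n)^2d^2}{np_n}\ge\frac{c\,d^2}{nh_{\max}},\qquad \rho^2\ge\frac{d^2}{np_n}\ge\frac{c\,d^2}{nh_{\max}} .
\end{equation}
Together with $\nu^2\ge d$ and \eqref{eq:rate}, this gives
\begin{equation}\label{eq:small}
\frac{\Delta}{\sigma}+\frac{\Delta}{\nu+\rho}\le CN^{-\gamma}\min\{d,nh_{\max}\}^{1/2}\to0 .
\end{equation}

It suffices to prove \eqref{eq:main} along an arbitrary sequence $a$ with $|a|^2\le A\sigma$. Put
\[
W_n=\frac{|T+a|^2-d-|a|^2}{\sigma},\qquad W_n^*=\frac{|G|^2-d+2a'G+H}{\sigma}.
\]
For either centering, Lemma \ref{lem:exp}(a) with $s=\sigma$ gives $W_n=(Q+2a'S+\sum_iz_i)/\sigma+o_P(1)$. Fix $t,t_f\in\R$ and apply Lemma \ref{lem:inv} with
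\[
y_i=u_i/\sqrt\sigma,\qquad x_i=t(2a'u_i+z_i)/\sigma+t_fv_i .
\]
Here $|\Lambda|=\nu/\sigma\le1$ and $nEx_1^2=O(1)$. By \eqref{eq:mink}, \eqref{eq:small} and Assumption \ref{as:3},
\[
nE\bigl[|y_1|^q+|a'u_1/\sigma|^q+|z_1/\sigma|^{q/2}+v_1^4\bigr]\to0 .
\]
Every exponent is at least two, so each of the four variables satisfies Lindeberg's condition. So does the maximum of their absolute values, which gives \eqref{eq:lind}. Hence the characteristic functions of $(W_n,T_f)$ and $(W_n^*,G_f)$ differ by $o(1)$ at every point.

We have $\sigma^2\Var(W_n^*)=2\nu^2+\Var(2a'G+H)$ and $\Var(2a'G)\le4A\nu\sigma$. Thus $\Var(W_n^*)$ is bounded above. It is also bounded away from zero: either $\nu/\sigma$ exceeds a small constant depending on $A$, or $\Var(2a'G+H)\ge\sigma^2/4$. So $(W_n^*,G_f)$ is tight, and by \eqref{eq:cw} each subsequential limit has a continuous distribution function. Along such a subsequence, $(W_n,T_f)$ has the same limit, and both distribution functions converge uniformly. This proves \eqref{eq:main}.
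\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:iff}]
If $\Var(H)=o(\nu^2)$, apply \eqref{eq:cw} to $|G+a|^2$, whose variance is at least $2\nu^2$. This shows that $H$ can be deleted. Otherwise, take a subsequence along which $\Var(H)/\sigma^2\to c>0$ and both $(|G|^2-d+H)/\sigma$ and $(|G|^2-d)/\sigma$ converge in law. Their fourth moments are bounded, so the variances of the two limits differ by $c$. The limits are thus different, and the approximation without $H$ fails at $a=0$. The last assertion follows from \eqref{eq:varH}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stud}]
The condition on $d_*$ says that $\Delta=o(\nu)$. Repeat the last two paragraphs of the proof of Theorem \ref{thm:main} with $\nu$ in place of $\sigma$, with $z_i$ and $H$ omitted, and with Lemma \ref{lem:exp}(b) in place of Lemma \ref{lem:exp}(a). The probability factorizes because $G$ and $G_f$ are independent.
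\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:test}]
Let $s^2=\nu^2+\rho^2$. By \eqref{eq:small}, $\Delta=o(s)$.

(a) Let $\Sigma\succeq0$ have eigenvalues $\lambda_1(\Sigma)\ge\lambda_2(\Sigma)\ge\cdots$. The log characteristic function of $(|N(0,\Sigma)|^2-\tr\Sigma)/s$ is
\begin{equation}\label{eq:cf}
-t^2|\Sigma|^2/s^2+\sum_j\varphi(t\lambda_j(\Sigma)/s),\qquad \varphi(x)=-\tfrac12\log(1-2\ii x)-\ii x+x^2,
\end{equation}
where $\varphi(0)=0$ and $|\varphi'(x)|\le4x^2$. Compare $\Sigma=\diag(R,1)$ with $\hat\Sigma=\diag(\hat R,1)$, both of trace $d+1$. By Weyl's inequality and Lemma \ref{lem:R}, the sums over $j$ differ by at most
\[
4|t|^3s^{-3}\|\hat R-R\|_{op}(|\Sigma|^2+|\hat\Sigma|^2)=o_P(1).
\]
The first term in \eqref{eq:cf} changes by $-t^2\rho^2/s^2+o_P(1)$.

Pass to a subsequence along which $1/s$, $\rho/s$ and each $\lambda_j(\Sigma)/s$ converge, padding the eigenvalues with zeros. Let $\varsigma=\lim\sqrt2\rho/s$. Since $\lambda_j(\Sigma)/s\le(2/j)^{1/2}$, dominated convergence in \eqref{eq:cf} shows that $(|G|^2+G_f^2-d-1)/s$ converges in law to
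\[
W=\sum_{j\ge1}\lambda_j(\eta_j^2-1)+\lambda_0\eta_0 ,
\]
with $\lambda_j\ge0$ and independent standard normal $\eta_j$. Moreover, $\Var(W)+\varsigma^2\ge2$. Lemmas \ref{lem:exp}(b) and \ref{lem:inv}, with $y_i=u_i/\sqrt s$ and $x_i=t_fv_i$, show that $(\hat\chi^2-d-1)/s$ also converges in law to $W$. By the comparison above, the normalized reference law converges weakly in probability to that of $W+\varsigma\eta$.

The law of $W+\varsigma\eta$ is continuous and its support is an interval, so it has a unique $(1-\alpha)$-quantile $c_\infty$. Both $(\hat c(\alpha)-d-1)/s$ and $(c_n(\alpha)-d-1)/s$ converge to $c_\infty$. Lemma \ref{lem:aux}(b) and $\alpha\le0.3$ give $c_\infty>0$. Since $W$ is either continuous or identically zero, it has no atom at $c_\infty$. Both probabilities in (a) therefore converge to $P(W>c_\infty)$. This equals $\alpha$ if $\varsigma=0$. It is strictly smaller if $\varsigma>0$, by Lemma \ref{lem:aux}(a). Every subsequence has a further subsequence of this kind, so (a) follows.

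(b) Chebyshev's inequality and Lemma \ref{lem:R} give
\begin{equation}\label{eq:crit}
\hat c(\alpha)\le d+1+\{2(|\hat R|^2+1)/\alpha\}^{1/2}=d+O_P(s).
\end{equation}
By Lemma \ref{lem:exp}(b), $\hat\chi^2\ge|\hat T|^2=d+|\theta|^2(1+o_P(1))$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:orth}]
Here $\Psi_k$ is $\Gamma_k$ with its first block doubled. Hence \eqref{eq:z} gives $E[\zeta_{1k}|X_1]=1/n-E[u_{1k}^2|X_1]$. For $|x|\le h$,
\[
E[u_{1k}^2|X_1=x]=N^{-1}(1+1\{x\ge0\})\,\mathcal W(|x|/h)^2,
\]
where $\mathcal W$ is a fixed nonzero polynomial. For a uniform density and kernel, the influence function in the proof of Lemma A.3 of FIS reduces to
\[
v_n(x)=\frac{c_f\sgn(x)}{\sqrt{nh_f}}\,\mathcal K(|x|/h_f)1\{|x|\le h_f\},\qquad
\mathcal K(t)=e_1'\Bigl(\int_0^1r_pr_p'\Bigr)^{-1}\int_t^1r_p ,
\]
where $r_p(t)=(1,t,\dots,t^p)'$, $e_1=(0,1,0,\dots,0)'$ and $c_f>0$ is a constant. The polynomial $\mathcal K$ integrates to one on $[0,1]$, so it is nonzero and has a constant sign on $(0,\kappa]$ for small $\kappa$. Thus
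\[
\Cov(H,G_f)=-\frac{c_f\,d}{2\sqrt{nh_f}}\int_0^1\mathcal W(t)^2\mathcal K(\kappa t)\,dt
\]
has exact order $d/\sqrt N$. Since $R=I_d$ and $d\ge cN$, so does $\sigma$. Theorem \ref{thm:main} applies with any $q>4$. The limit laws in question are therefore those of $((|G|^2-d+H)/\sigma,G_f)$. This pair has bounded fourth moments and covariance $\Cov(H,G_f)/\sigma$, which stays away from zero.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
For (a) and (b), we hide a jump behind a rare shock, in the manner of Bahadur and Savage (1956). Let $B_i$ be Bernoulli with mean $\pi=\epsilon/N$, independent of everything else. For a large constant $J$, let $\vartheta=JN^{1/q-1}$ and
\[
Z_{ik}=\eta_{ik}+\vartheta\,1\{X_i\ge0\}(1-B_i/\pi).
\]
Then $\mu_k\equiv0$. Assumption \ref{as:1} holds because $E|\vartheta(1-B_1/\pi)|^q\le J^q(1+\epsilon^{1-q})$.

Let $V_0$ be the value of $V_k$ when $\vartheta=0$; it does not depend on $n$. Put $\beta=\vartheta^2(1-\pi)/(2\pi)\sim J^2N^{-\gamma}/(2\epsilon)$. By symmetry of the design, $V_k=V_0(1+\beta)$, and every off-diagonal entry of $R$ equals $\beta/(1+\beta)$. Hence, for large $n$,
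\begin{equation}\label{eq:nu}
\nu\ge J^2\Delta/(3\epsilon).
\end{equation}

Consider the auxiliary sample obtained by setting every $B_i$ to zero. It has Gaussian errors, correlation matrix $I_d$, no bias, and $|\theta|^2=J^2\Delta/V_0$. The hypothesis on $d$ gives $\sqrt d=O(\Delta)$ and $\Delta\to\infty$. Apply Lemma \ref{lem:exp} to this sample with moment order $2q$ and with $s$ equal to the present $\Delta$. We obtain
\[
|T+\theta|^2=d+|\theta|^2+Q+\sum_iz_i+o_P(\Delta),\qquad |\hat T|^2=d+|\theta|^2+Q+o_P(\Delta),
\]
the second when $\log d=o(N)$. Here $EQ^2\le C\Delta^2$, and $nEz_1^2\le C\Delta^2$ if $q=4$, with $C$ independent of $J$. So there is an $x$, independent of $J$, such that for large $n$ each relevant statistic lies within $x\Delta$ of $d+|\theta|^2$ with probability at least $1-\epsilon/4$.

With probability at least $1-n(h/2)\pi=1-\epsilon/2$, the two samples coincide on $\{|X_i|\le h\}$. On that event, the original $\tilde T=\hat T$ equals the auxiliary $\hat T$, and the original $|T|^2$ equals the auxiliary $|T+\theta|^2/(1+\beta)$. Thus $|T|^2$ in (a), and $|\tilde T|^2$ in (b), lie in a nonrandom interval of length at most $2x\Delta$ with probability at least $1-\epsilon$. By \eqref{eq:cw} and \eqref{eq:nu}, the approximating laws give this interval probability at most $C\sqrt x/J$, which is below $\epsilon$ for large $J$. The Kolmogorov distances are therefore at least $1/2-\epsilon$.

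If $q=4$ and $\log d=o(N)$, Lemma \ref{lem:R} and \eqref{eq:crit} show that the auxiliary critical value is at most $d+C\Delta$ with probability approaching one, where $C$ is independent of $J$. Choose $J$ with $J^2/V_0>x+C$. Then, for large $n$, the test rejects in the original sample with probability at least $1-\epsilon$.

For (c), let $Z_{ik}=\sgn(X_i)(B_{ik}-\pi)+\eta_{ik}/d$, where the $B_{ik}$ are independent Bernoulli variables with a fixed small mean $\pi$. Assumption \ref{as:1} holds for every $q$, and $\mu_k\equiv0$. With probability approaching one, at most $2N$ observations have $|X_i|\le h$. Given such an $\mX$, some covariate has $B_{ik}=0$ for all of them, except with probability at most $\exp\{-d(1-\pi)^{2N}\}$. This bound tends to zero for small $\pi$. For the first such covariate, $\hat\tau_k=-2\pi+o_P(1)$ and $0<\hat V_k=O_P(d^{-2})$, so $\hat\chi^2/d\to\infty$ in probability. Markov's inequality gives $\hat c(\alpha)\le(d+1)/\alpha$, and the rejection probability tends to one.
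\end{proof}

\subsection{Auxiliary lemma}

The following facts on Gaussian quadratic forms come from the arguments of Bakirov (1989), Sz\'ekely and Bakirov (2003) and Roosta-Khorasani and Sz\'ekely (2015). We claim no novelty for them and include a proof for completeness. It uses the theorem of Yamazato (1978) that every self-decomposable law on $\R$ is unimodal. This class contains all shifted convolutions of gamma and normal laws.

\begin{lemma}\label{lem:aux}
For $t\ge0$, let $W_t=\sum_{j\ge1}\lambda_j(\eta_j^2-1)+\sqrt t\,\eta_0$, where $\lambda_1\ge\lambda_2\ge\dots\ge0$, $\sum_j\lambda_j^2<\infty$, and the $\eta_j$ are independent standard normal variables.
\begin{enumerate}
\item[(a)] If $x\ge0$ and $0\le t<t'$, then $P(W_t>x)\le P(W_{t'}>x)$. The inequality is strict if the right side is below $1/2$.
\item[(b)] If $W_t$ is not identically zero, then $P(W_t>0)\ge P(\eta_1^2>1)>0.3$.
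\end{enumerate}
\end{lemma}

\begin{proof}
For the weak inequalities it suffices to treat $t>0$ and finitely many positive weights, since the other cases follow by weak convergence. The case of no positive weights is immediate. The density $p$ of $W_t$ is then smooth and unimodal. Taking Fourier transforms verifies that
\[
xp(x)=-tp'(x)+\int_0^\infty\{p(x-y)-p(x)\}k(y)\,dy,\qquad k(y)=\frac12\sum_{j:\lambda_j>0}\exp\Bigl(-\frac{y}{2\lambda_j}\Bigr).
\]
Let $m$ be a mode and $F(y)=p(m)-p(m-y)\ge0$. At $x=m$, the identity reads $-mp(m)=\int Fk\ge0$. Differentiate the identity at $m$, use $p''(m)\le0$, and integrate by parts:
\[
p(m)\ge\int F'k=-\int Fk'\ge\frac1{2\lambda_1}\int Fk=-\frac{mp(m)}{2\lambda_1}.
\]
Hence $-2\lambda_1\le m\le0$.

(a) By the heat equation, $\partial_tP(W_t>x)=-p'(x)/2$, which is nonnegative for $x\ge0\ge m$. For any admissible weights, $t\mapsto P(W_t>x)$ is real analytic on $(0,\infty)$ and tends to $1/2$ as $t\to\infty$. If it takes a value below $1/2$, it is nonconstant, and hence strictly increasing.

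(b) Increase $\lambda_1$ and decrease another positive weight $\lambda_j$ at the same rate. Differentiating the characteristic function shows that $P(W_t\le0)$ changes at rate $2(\lambda_1-\lambda_j)\tilde p'(0)$. Here $\tilde p$ is the density of $W_t+\lambda_1E_1+\lambda_jE_2$, with independent $\chi^2_2$ variables $E_1$ and $E_2$. After subtracting its mean $2\lambda_1+2\lambda_j$, this variable has the same form as $W_t$, with largest weight $\lambda_1$. Its mode is therefore at least $2\lambda_j$, and $\tilde p'(0)\ge0$. So $P(W_t>0)$ does not increase when all the weight is moved to $\lambda_1$. For a single weight, (a) gives $P(W_t>0)\ge P(W_0>0)=P(\eta_1^2>1)$.
\end{proof}

\section*{References}
\begingroup\small\parindent0pt\parskip3pt

Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. \emph{Annals of Mathematical Statistics} 27, 1115--1122.

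Bai, Z. and Saranadasa, H. (1996). Effect of high dimension: by an example of a two sample problem. \emph{Statistica Sinica} 6, 311--329.

Bakirov, N. K. (1989). Extrema of distributions of quadratic forms in Gaussian variables. \emph{Theory of Probability and its Applications} 34, 207--215.

Bugni, F. A., Canay, I. A. and Kim, D. (2026). Approximating an ideal experiment with induced order statistics. arXiv:2603.07255.

Calonico, S., Cattaneo, M. D. and Titiunik, R. (2014). Robust nonparametric confidence intervals for regression-discontinuity designs. \emph{Econometrica} 82, 2295--2326.

Canay, I. A. and Kamat, V. (2018). Approximate permutation tests and induced order statistics in the regression discontinuity design. \emph{Review of Economic Studies} 85, 1577--1608.

Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. \emph{Mathematical Research Letters} 8, 233--248.

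Cattaneo, M. D., Jansson, M. and Ma, X. (2020). Simple local polynomial density estimators. \emph{Journal of the American Statistical Association} 115, 1449--1455.

Fang, X. and Koike, Y. (2024). Large-dimensional central limit theorem with fourth-moment error bounds on convex sets and balls. \emph{Annals of Applied Probability} 34. arXiv:2009.00339.

Fusejima, K., Ishihara, T. and Sawada, M. (2022). A unified test for regression discontinuity designs. arXiv:2205.04345. Result numbers refer to the version with this title.

Lee, D. S. (2008). Randomized experiments from non-random selection in U.S. House elections. \emph{Journal of Econometrics} 142, 675--697.

McCrary, J. (2008). Manipulation of the running variable in the regression discontinuity design: a density test. \emph{Journal of Econometrics} 142, 698--714.

Morris, C. (1975). Central limit theorems for multinomial sums. \emph{Annals of Statistics} 3, 165--188.

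Naumov, A., Samsonov, S., Spokoiny, V. and Ulyanov, V. (2026). Effective-dimension bounds in the central limit theorem for Euclidean balls. arXiv:2610.12722.

Park, J. and Ayyala, D. N. (2013). A test for the mean vector in large dimension and small samples. \emph{Journal of Statistical Planning and Inference} 143, 929--943.

Peng, H. and Schick, A. (2018). Asymptotic normality of quadratic forms with random vectors of increasing dimension. \emph{Journal of Multivariate Analysis} 164, 22--39.

Roosta-Khorasani, F. and Sz\'ekely, G. J. (2015). Schur properties of convolutions of gamma random variables. \emph{Metrika} 78. arXiv:1601.04731.

Srivastava, M. S. and Du, M. (2008). A test for the mean vector with fewer observations than the dimension. \emph{Journal of Multivariate Analysis} 99, 386--402.

Su, Z.-Y. and Zhao, Y.-K. (2026). Sharp high-dimensional self-normalized central limit theorems. arXiv:2611.31060.

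Sz\'ekely, G. J. and Bakirov, N. K. (2003). Extremal probabilities for Gaussian quadratic forms. \emph{Probability Theory and Related Fields} 126, 184--202.

Wang, R. and Xu, W. (2022). An approximate randomization test for the high-dimensional two-sample Behrens--Fisher problem under arbitrary covariances. \emph{Biometrika} 109. arXiv:2108.01860.

Xu, M., Zhang, D. and Wu, W. B. (2014). $L^2$ asymptotics for high-dimensional data. arXiv:1405.7244.

Yamazato, M. (1978). Unimodality of infinitely divisible distribution functions of class $L$. \emph{Annals of Probability} 6, 523--531.

Zhilova, M. (2026). Sharp Berry--Esseen inequalities over ellipsoids. arXiv:2612.00195.

\endgroup
\end{document}
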